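\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\Fc{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Mc{\mathcal{M}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Monotone Transport Plans\\ and the Necessity of Skorokhod Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that a constrained transport problem on a compact space has, for all labelled marginals, a plan which is optimal for every Spence-Mirrlees performance function if and only if its admissible plans are the Skorokhod embeddings of one Markov process. This is also equivalent to a lattice property of the underlying stochastic order. We then determine all such constraints on $\R^d$ which are invariant under translation and scaling. They are given by Brownian motion, or by fractional stochastic dominance of order $\alpha\in[1,2]$ along a direction.
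\end{abstract}

\section{Introduction}

On the real line, the transport problem of Monge and Kantorovich has a solution which hardly depends on the criterion. The Fr\'echet-Hoeffding coupling maximizes $\E[c(X,Y)]$ for every $c$ with the Spence-Mirrlees property $c_{xy}\ge0$. This is the one-dimensional form of Brenier's theorem \cite{Br91}.

The phenomenon survives some constraints on the plan. Under the martingale constraint the role of the Fr\'echet-Hoeffding coupling is taken by the left-monotone coupling \cite{BeJu16,HeTo16}. Analogues were found under the supermartingale constraint \cite{NuSt18} and under the constraint $Y\ge X$ \cite{NuWa22}. Each of these constraints has the form $\E[f(Y)|X]\ge f(X)$ for all $f$ in a cone of test functions.

Beiglb\"ock, Henry-Labord\`ere and Touzi \cite{BeHeTo17} observed that the left-monotone coupling is a barrier-type solution of the Skorokhod embedding problem. Following Loynes \cite{Lo70}, they deduced its uniqueness by passing to the minimum and the maximum of two stopping times. It is now understood that an underlying Markov process is \emph{sufficient} for the basic construction: Br\"uckerhoff and Huesmann \cite{BrHu21} relate barriers to the shadows of \cite{BeJu16}, and trace the existence of shadows back to Rost \cite{Ro71}. However, the transport problem itself mentions no process. Is the Skorokhod embedding of \cite{BeHeTo17} a convenient device, or must there be a Markov process behind every monotone transport plan?

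We prove that there must be one (Theorem \ref{thm:main}). The state space is any compact metric space, and the test functions form any cone which separates points and is stable under maxima. As in \cite{BeJu21}, the initial mass is ranked by a label. If a common optimizer for all Spence-Mirrlees functions always exists, then there is a Hunt process $Z$ such that the admissible plans are exactly the couplings $(Z_0,Z_\tau)$. The same condition characterizes the cones whose stochastic order has least upper bounds (Theorem \ref{thm:order}). This lattice question has been studied for individual orders, see \cite{KeRo00,MuSc06}.

For constraints on $\R^d$ which are invariant under translation and scaling we obtain a complete list (Theorem \ref{thm:list}). Under a martingale constraint, the only possibility is transport along a Brownian motion with constant covariance, the type of constraint studied in \cite{GhKiPa21}. All remaining possibilities form a one-parameter family, driven by one-sided stable processes. It joins the constraint of \cite{NuWa22} to that of \cite{NuSt18}, and to our knowledge its interior members are new to transport theory.

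The construction of resolvents and processes from cones of potentials or from hitting distributions is a classical subject, see \cite{MoSi67,BoBuCo75,BlHa86,Sh71}. From it we take the route through hitting kernels, a potential kernel and the maximum principle. In that literature, consistent hitting distributions or an axiomatic potential theory are part of the data. Here they have to be derived from the existence of optimizers, and no continuity of potentials is available.

\section{Constrained optimal transport}

Let $E$ be a compact metric space. Measures are finite, Borel, and positive unless called signed, and they carry the weak topology. The symbols $\le$ and $\max$ refer to the setwise order of signed measures. Throughout, $S\subset C(E)$ is a closed convex cone which contains all constants, is stable under pointwise maximum, and separates points. For signed measures we write
$$
a\preceq b\quad\mbox{if}\quad a(f)\le b(f)\ \mbox{ for all }f\in S,
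\qquad\mbox{and}\qquad \Cc:=\{\xi:\ 0\preceq\xi\}.
$$
By Stone's theorem $S-S$ is dense in $C(E)$, so $\preceq$ is a closed partial order. Elements of $\Cc$ have total mass zero. We fix a dense sequence $(f_n)$ in $S$ and set $u:=\sum_n2^{-n}f_n/(1+\|f_n\|)\in S$. Then
$$
\xi(u)>0\quad\mbox{for all }\xi\in\Cc\setminus\{0\}.
$$
Let $J_x$ be the set of probability measures $\eta$ with $\delta_x\preceq\eta$. We call them the \emph{moves} from $x$. A \emph{dilation} is a Borel kernel $K$ with $K_x\in J_x$ for all $x$. We recall Strassen's theorem \cite{St65}, \cite[Chapter XI]{Me66}. Stability under maxima is also necessary for it, see \cite{YaYa26}.

\begin{Theorem}\label{thm:strassen}
Two measures satisfy $\mu\preceq\nu$ if and only if $\nu=\mu K$ for some dilation $K$.
\end{Theorem}

With $N_K:=\{x:K_x=\delta_x\}$ we clearly have
\begin{equation}\label{eq:stay}
\mu|_{N_K}\le\mu K.
\end{equation}
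In particular, if $\xi\in\Cc$ and $\xi^+=\xi^-K$, then $\xi^-(N_K)=0$.

By \emph{measurable selection} we mean the Jankov-von Neumann theorem: an analytic relation has a selector which is Borel off a null set of any given measure. We refer to \cite{Ke95} for this and for the other facts on analytic sets used below.

The set of \emph{traps} $\partial:=\{x:J_x=\{\delta_x\}\}$ is Borel, since it is the set where $u$ equals the upper semicontinuous function $x\mapsto\max_{\eta\in J_x}\eta(u)$. By Theorem \ref{thm:strassen} and measurable selection, a measure is $\preceq$-maximal among measures if and only if it is carried by $\partial$. Maximizing $\eta(u)$ shows that every measure lies below a maximal one.

Denote by $(\Theta,X,Y)$ the canonical variables on $[0,1]\times E\times E$. The variable $\Theta$ is a label which ranks the initial mass. For a probability $\bar\mu$ on $[0,1]\times E$ whose second marginal $\mu$ satisfies $\mu\preceq\nu$, the set of admissible plans is
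$$
\Mc(\bar\mu,\nu):=\big\{\P:\ (\Theta,X)\sim\bar\mu,\ Y\sim\nu,\ \E^\P[f(Y)|\Theta,X]\ge f(X)\mbox{ for all }f\in S\big\}.
$$
It is non-empty and compact.

\begin{Definition}
A function $c\in C([0,1]\times E)$ satisfies the Spence-Mirrlees condition if $c(\theta',\cdot)-c(\theta,\cdot)\in S$ whenever $\theta\le\theta'$. A plan is monotone if it maximizes $\E^\P[c(\Theta,Y)]$ over $\Mc(\bar\mu,\nu)$ for all such $c$. The cone $S$ has the monotone transport property if every $\Mc(\bar\mu,\nu)$ contains a monotone plan.
\end{Definition}

For $E=[0,1]$, $S$ the convex functions and $\Theta=X$, this is the martingale transport problem of \cite{BeHeTo17}, and for smooth $c$ the condition reads $c_{xyy}\ge0$.

\begin{Remark}\label{rem:labels}
Labels serve to split atoms in \cite[Section 4]{BeHeTo17} and are used systematically in \cite{BeJu21}. In our generality they cannot be dropped. Let $E=\{o,a,b\}$ and $S=\{f:f(o)\le f(a),\ f(o)\le f(b)\}$. If $\Theta$ is a function of $X$, there is only one admissible plan, so the problem is void. But no Markov process started at $o$ can be stopped both according to $\delta_a$ and according to $\delta_b$, if $a$ and $b$ are absorbing.
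\end{Remark}

\section{Monotone transport plans}

The following local condition says that there is essentially one way to leave a point.

\begin{Definition}
The cone $S$ is directed if for all $x\in E$ and $\eta_1,\eta_2\in J_x\setminus\{\delta_x\}$ there is $\eta\in J_x\setminus\{\delta_x\}$ with $\eta\preceq\eta_1$ and $\eta\preceq\eta_2$.
\end{Definition}

It suffices to check this when $\eta_i(\{x\})=0$. Indeed, in general $\eta_i=\delta_x+t_i(\eta_i'-\delta_x)$ with $t_i\in(0,1]$, $\eta'_i\in J_x$ and $\eta_i'(\{x\})=0$. If $\eta'$ serves for $\eta'_1,\eta'_2$, then $\delta_x+(t_1\wedge t_2)(\eta'-\delta_x)$ serves for $\eta_1,\eta_2$.

The next lemma is our substitute for the minimum of two stopping times.

\begin{Lemma}\label{lem:min}
Let $S$ be directed, and let $z\preceq a,b$ be signed measures. Then there is $z'$ with $z\preceq z'\preceq a,b$ and $z'\le\max(a,b)$. If $z,a,b$ are positive, $z'$ can be taken positive.
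\end{Lemma}

\begin{proof}
After adding the same measure to $z,a,b$, we may assume that they are positive. Let $z'$ maximize $z'(u)$ among positive measures with $z\preceq z'\preceq a,b$, and write $a=z'K^1$, $b=z'K^2$ with dilations $K^i$. Suppose that $z'$ charges the complement of $N_{K^1}\cup N_{K^2}$. Directedness and measurable selection give a dilation $L$ with $L_x\preceq K^1_x,K^2_x$ for all $x$ and $z'(E\setminus N_L)>0$. Then $z'L$ contradicts the maximality of $z'$. So $z'$ is carried by $N_{K^1}\cup N_{K^2}$, and we conclude by \eqref{eq:stay}.
\end{proof}

Call $a,b\in\Cc$ \emph{disjoint} if $0$ is the only element of $\Cc$ below both of them.

\begin{Lemma}\label{lem:riesz}
Let $S$ be directed. For $a,b\in\Cc$ there is $z\in\Cc$ with $z\preceq a,b$ and $z\le\max(a,b)$ such that $a-z$ and $b-z$ are disjoint. Moreover $\Cc$ has the Riesz decomposition property:
\begin{equation}\label{eq:riesz}
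a,b_1,b_2\in\Cc,\ \ a\preceq b_1+b_2\quad\Longrightarrow\quad a=a_1+a_2\ \mbox{ with }\ 0\preceq a_i\preceq b_i.
\end{equation}
\end{Lemma}

\begin{proof}
Maximize $z(u)$ over all $z\in\Cc$ below $a$ and $b$. By Lemma \ref{lem:min} we may restrict to $z\le\max(a,b)$. These $z$ have total mass zero, so they are bounded in variation and the maximum is attained. A maximizer has the required properties.

Lemma \ref{lem:min} with $z=0$ also shows that disjoint elements satisfy $\max(a,b)\ge0$, i.e.\ their negative parts are mutually singular.

Now write $a+a'=b_1+b_2$ with $a'\in\Cc$. Apply the first assertion successively to the pairs $(a,b_1)$, $(a,b_2)$, $(a',b_1)$, $(a',b_2)$, each time subtracting $z$ from both members and continuing with what is left. Disjointness passes to smaller elements. So the final remainders $r,r',s_1,s_2\in\Cc$ satisfy $r+r'=s_1+s_2=:\xi$, and $r^-+(r')^-$ is singular to $s_1^-+s_2^-$. Both measures dominate $\xi^-$, hence $\xi^-=0$. Thus $\xi=0$ and $r=0$, so $a$ is the sum of the first two subtracted terms.
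\end{proof}

\begin{Theorem}\label{thm:order}
The following are equivalent.
\begin{enumerate}
\item[(i)] $S$ has the monotone transport property.
\item[(ii)] In the set of probability measures ordered by $\preceq$, any two elements with a common lower bound have a least upper bound.
\item[(iii)] $S$ is directed.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{(i)$\Rightarrow$(iii).} Let $\eta_1,\eta_2\in J_x$ have no mass at $x$. Take $\bar\mu=\frac12(\delta_0+\delta_1)\otimes\delta_x$ and $\nu=\frac12(\eta_1+\eta_2)$. If $\eta$ is the law of $Y$ given $\Theta=0$, then $\E[\Theta f(Y)]=\nu(f)-\frac12\eta(f)$. Both $\eta=\eta_1$ and $\eta=\eta_2$ occur for admissible plans, and $\theta f(y)$ is Spence-Mirrlees for $f\in S$. So a monotone plan has $\eta\preceq\eta_1,\eta_2$. Also $\eta\in J_x$, and $\eta\le2\nu$ has no mass at $x$.

\medskip
\emph{(iii)$\Rightarrow$(i).} We follow the shadow construction of \cite{BeJu16}. If the compact set $\{\eta\ge0:\mu'\preceq\eta\le\nu\}$ is non-empty, Lemma \ref{lem:min} shows that its minimizer of $\eta(u)$ is its least element. We call it the shadow of $\mu'$.

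Let $\sigma$ be the shadow of $\mu'+\mu''$. We claim that the shadow $\sigma'$ of $\mu'$ satisfies
\begin{equation}\label{eq:assoc}
\sigma'\le\sigma\qquad\mbox{and}\qquad\mu''\preceq\sigma-\sigma'.
\end{equation}
By Theorem \ref{thm:strassen}, $\sigma=\rho'+\rho''$ with $\mu'\preceq\rho'$ and $\mu''\preceq\rho''$. Hence $\sigma'$ exists and $\rho'=\sigma'K$ for a dilation $K$. Put $\gamma:=(\sigma'-\sigma)^+$, so that $\gamma\le\sigma'$ and $\gamma\le\nu-\sigma$. The measure
$$
\tilde\sigma:=\gamma+(\sigma'-\gamma)K+\rho''=\sigma+\gamma-\gamma K
$$
satisfies $\tilde\sigma\le\nu$ and $\mu'+\mu''\preceq\tilde\sigma\preceq\sigma$. Therefore $\gamma K=\gamma$, and integrating $u$ shows that $\gamma$ is carried by $N_K$. But $\sigma'|_{N_K}\le\rho'\le\sigma$ by \eqref{eq:stay}, so $\gamma=0$. Finally $\sigma-\sigma'=\rho''+(\rho'-\sigma')\succeq\mu''$, which proves \eqref{eq:assoc}.

Let $\sigma_\theta$ be the shadow of $\mu_\theta:=\bar\mu([0,\theta]\times\cdot)$, and let $\nu^\P_\theta:=\P[\Theta\le\theta,Y\in\cdot\,]$. Every admissible plan satisfies $\sigma_\theta\preceq\nu^\P_\theta$. Put $\theta_k:=k2^{-n}$. By \eqref{eq:assoc} we can choose one dilation for each block of labels $\{0\},(\theta_0,\theta_1],(\theta_1,\theta_2],\dots$ and obtain a plan $\P^n$ with $\nu^{\P^n}_{\theta_k}=\sigma_{\theta_k}$ for all $k$. As the law of $\Theta$ is fixed, $\P\mapsto\nu^\P_\theta$ is continuous. So a limit point $\P^*$ satisfies $\nu^{\P^*}_\theta=\sigma_\theta$ for all dyadic $\theta$. With $\Theta_n:=2^{-n}\lceil2^n\Theta\rceil$ we have, for every plan,
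$$
\E^\P[c(\Theta_n,Y)]=\nu\big(c(1,\cdot)\big)-\sum_{0\le k<2^n}\nu^\P_{\theta_k}\big(c(\theta_{k+1},\cdot)-c(\theta_k,\cdot)\big).
$$
If $c$ is Spence-Mirrlees, this is maximized by $\P^*$. Letting $n\to\infty$, we see that $\P^*$ is monotone.

\medskip
\emph{(iii)$\Rightarrow$(ii).} Let $\mu\preceq\eta_1,\eta_2$. Lemma \ref{lem:riesz}, applied to $\eta_i-\mu$, gives a signed $z\preceq\eta_1,\eta_2$ with $z\le\max(\eta_1,\eta_2)$ such that $\eta_1-z$ and $\eta_2-z$ are disjoint. Then $\rho:=\eta_1+\eta_2-z$ is a probability measure and an upper bound. If $\rho'$ is another upper bound, then $\eta_1-z\preceq(\eta_2-z)+(\rho'-\eta_2)$. By \eqref{eq:riesz} and disjointness, $\eta_1-z\preceq\rho'-\eta_2$, that is $\rho\preceq\rho'$.

\medskip
\emph{(ii)$\Rightarrow$(iii).} First, (ii) implies \eqref{eq:riesz}. Choose a measure $M\ne0$ so large that all measures in this paragraph are positive. Then $M$ and $M+a-b_2$ have the lower bound $M-b_2$ and the upper bounds $M+a$ and $M+b_1$. If $M+a_1$ is their least upper bound, then $a_1$ and $a_2:=a-a_1$ are as required.

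Second, (ii) implies that $J_x$ has only one maximal element, which is then its greatest element.

Fix $x\notin\partial$ and consider the upper semicontinuous function
$$
r(y):=\max\{\eta(\{x\}):\eta\in J_y\}.
$$
We have $r(x)=1$ and $r=0$ on $\partial$. By Theorem \ref{thm:strassen} and measurable selection, $\mu(r)=\max\{\eta(\{x\}):\eta\ge0,\ \mu\preceq\eta\}$. Hence $\xi(r)\le0$ for $\xi\in\Cc$. Also $\eta(r)<1$ for $\eta\in J_x\setminus\{\delta_x\}$, since otherwise $\eta\preceq\delta_x$. We shall use that
\begin{equation}\label{eq:atom}
\xi\in\Cc,\ \xi(\{x\})<0\quad\Longrightarrow\quad\eta-\delta_x\preceq\xi\ \mbox{ for some }\eta\in J_x\setminus\{\delta_x\},
\end{equation}
in which case $\xi(r)<0$. To see \eqref{eq:atom}, write $\xi^+=\xi^-K$ and take $\eta=\delta_x+t(K_x-\delta_x)$ with $t=1\wedge\xi^-(\{x\})$.

Now let $\eta_1,\eta_2\in J_x\setminus\{\delta_x\}$ and $p:=\eta_2(r)<1$. Then $\eta_2\preceq p\delta_x+\rho$ for a measure $\rho$, which we may take to be carried by $\partial$. The element $d:=p\delta_x+\rho-\eta_2$ of $\Cc$ has $d(r)=0$. As $\rho/(1-p)$ is a maximal element of $J_x$, it dominates $\eta_1$. Thus
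$$
(1-p)(\eta_1-\delta_x)\preceq\rho-(1-p)\delta_x=(\eta_2-\delta_x)+d.
$$
By \eqref{eq:riesz}, $(1-p)(\eta_1-\delta_x)=\xi+d'$ with $0\preceq\xi\preceq\eta_2-\delta_x$ and $0\preceq d'\preceq d$. Then $d'(r)=0$, so $d'(\{x\})\ge0$ by \eqref{eq:atom}. Consequently $\xi(\{x\})<0$, and the move $\eta$ given by \eqref{eq:atom} lies below $\eta_1$ and $\eta_2$.
\end{proof}

\section{Construction of the Markov process}

In this section we assume, up to Theorem \ref{thm:main}, that $S$ has the equivalent properties of Theorem \ref{thm:order}. Our aim is to construct a process whose stopping distributions are the moves. The function $u$ will serve as its clock: a transition from $\mu$ to $\nu$ will take the expected time $\nu(u)-\mu(u)$. The main task is to determine \emph{where} this time is spent.

We begin with the hitting distributions.

\begin{Lemma}\label{lem:hit}
For each closed $F\subset E$ there is a dilation $H^F$ such that, for every $\mu$, the measure $\mu H^F$ is the least measure above $\mu$ which is carried by $F\cup\partial$. If $\mu\preceq\nu$, then $\mu H^F\preceq\nu H^F$, with equality for $H:=H^\emptyset$. If $F'\subset F$, then $H^FH^{F'}=H^{F'}$.
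\end{Lemma}

\begin{proof}
By Theorem \ref{thm:order}\,(ii), $\mu$ lies below exactly one maximal measure $\hat\mu$, and $\hat\mu$ dominates every measure above $\mu$. Let $H_x$ be this measure for $\mu=\delta_x$. The map $x\mapsto H_x$ is Borel because its graph $\{(x,\eta):\eta\in J_x,\ \eta(\partial)=1\}$ is.

Put $U:=E\setminus F$. By \eqref{eq:stay}, a measure $\eta\succeq\mu$ is carried by $F\cup\partial$ if and only if $\eta|_U\le\hat\mu|_U$. This is a closed condition since $U$ is open. So one of these measures minimizes $\eta(u)$, and by Lemma \ref{lem:min} it is the least one. Call it $H^F_x$ when $\mu=\delta_x$. The function
$$
\phi(x,\rho):=\inf\{\eta(u):\eta\in J_x,\ \eta|_U\le\rho|_U\}
$$
is lower semicontinuous by compactness. The graph of $H^F$ is described by $\eta\in J_x$, $\eta(F\cup\partial)=1$ and $\eta(u)=\phi(x,H_x)$, so $H^F$ is Borel.

If $K$ is a dilation and $\mu K$ is carried by $F\cup\partial$, then $H^F_x\preceq K_x$ for $\mu$-a.e.\ $x$. So $\mu H^F$ is the least measure, and monotonicity in $\mu$ follows. Finally, apply $H^{F'}$ to $\delta_x\preceq H^F_x\preceq H^{F'}_x$.
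\end{proof}

For an open set $U=E\setminus F$, the transitions which take place inside $U$ are
$$
\Cc_U:=\{\xi\in\Cc:\ \xi H^F=0\}=\{\xi\in\Cc:\ \xi(H^Fu)=0\}.
$$
By Lemma \ref{lem:hit}, this is a convex cone which increases with $U$ and contains $\mu H^F-\mu$ for every $\mu$. It is hereditary: $0\preceq z\preceq\xi\in\Cc_U$ implies $z\in\Cc_U$. We have $\Cc_\emptyset=\{0\}$ and $\Cc_E=\Cc$. Moreover,
\begin{equation}\label{eq:source}
\xi\in\Cc_U\quad\Longrightarrow\quad\xi^-\mbox{ is carried by }U\setminus\partial.
\end{equation}
Indeed, write $\xi^+=\xi^-K$. The two sides of $H^F_x\preceq K_xH^F$ have the same $\xi^-$-integral, so they agree $\xi^-$-a.e. For $x\in F\cup\partial$, equality gives $K_x\preceq\delta_x$, i.e.\ $x\in N_K$, and $\xi^-(N_K)=0$.

The following lemma is the central step.

\begin{Lemma}\label{lem:occ}
For each $\xi\in\Cc$ there is a measure $m_\xi$ on $E$ such that
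\begin{equation}\label{eq:occ}
m_\xi(U)=\sup\{z(u):\ z\in\Cc_U,\ z\preceq\xi\}\quad\mbox{for all open }U.
\end{equation}
It has total mass $\xi(u)$, is additive in $\xi$, and is carried by $U$ if $\xi\in\Cc_U$.
\end{Lemma}

\begin{proof}
Define $m_\xi$ on open sets by \eqref{eq:occ}. It increases with $U$, vanishes on $\emptyset$, and $m_\xi(E)=\xi(u)$. If $\xi\in\Cc_U$, then $m_\xi(U)=\xi(u)$. Additivity in $\xi$ follows from \eqref{eq:riesz} and heredity.

\smallskip
\emph{Step 1: superadditivity.} Let $U\cap U'=\emptyset$. By \eqref{eq:source}, $\Cc_U\cap\Cc_{U'}=\{0\}$. So for $z\in\Cc_U$ with $z\preceq\xi$ we have $m_z(U')=0$, and
$$
m_\xi(U\cup U')=z(u)+m_{\xi-z}(U\cup U')\ge z(u)+m_{\xi-z}(U')=z(u)+m_\xi(U').
$$
Hence $m_\xi(U\cup U')\ge m_\xi(U)+m_\xi(U')$.

\smallskip
\emph{Step 2: countable subadditivity.} Let $U=\bigcup_iU_i$ and $F_i:=E\setminus U_i$. By \eqref{eq:occ}, it suffices to prove $\xi(u)\le\sum_im_\xi(U_i)$ for $\xi\in\Cc_U$. Put $\mu:=\xi^-$ and $\nu:=\xi^+$, and consider the positive measures $\eta$ with
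\begin{equation}\label{eq:good}
\mu\preceq\eta\preceq\nu\qquad\mbox{and}\qquad(\eta-\mu)(u)\le\sum_im_{\eta-\mu}(U_i).
\end{equation}
They include $\mu$. A $\preceq$-chain of such measures converges weakly to an upper bound. This bound again satisfies \eqref{eq:good}, because the left side of the inequality is continuous in $\eta$ and the right side is increasing. By Zorn's lemma there is a maximal $\eta$.

Fix $i$. Lemma \ref{lem:min} gives a positive $\eta'$ with
$$
\eta\preceq\eta'\preceq\nu,\ \eta H^{F_i}\qquad\mbox{and}\qquad\eta'\le\max(\nu,\eta H^{F_i}).
$$
By heredity $\eta'-\eta\in\Cc_{U_i}$, so $m_{\eta'-\eta}(U_i)=(\eta'-\eta)(u)$. Thus $\eta'$ satisfies \eqref{eq:good}, and $\eta'=\eta$. As $\eta H^{F_i}$ does not charge $U_i\setminus\partial$, we get $\eta\le\nu$ on this set.

This holds for all $i$, so $(\nu-\eta)^-$ vanishes on $U\setminus\partial$. Since $\nu-\eta\in\Cc_U$, \eqref{eq:source} gives $\eta=\nu$, as required.

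\smallskip
By Step 2, $B\mapsto\inf\{m_\xi(U):U\supset B\mbox{ open}\}$ is an outer measure extending $m_\xi$. By Step 1 it is additive on sets at positive distance. Carath\'eodory's criterion shows that it is a measure on the Borel sets.
\end{proof}

\begin{Lemma}\label{lem:V}
The formula $V_x:=m_{H_x-\delta_x}$ defines a bounded Borel kernel with $V1=Hu-u$, and
\begin{equation}\label{eq:V}
\mu V-\nu V=m_{\nu-\mu}\quad\mbox{whenever }\mu\preceq\nu.
\end{equation}
If $g$ is bounded, Borel, and vanishes outside the closed set $F$, then $Vg=H^FVg$. Moreover $V_x=0$ for $x\in\partial$, and $V_x(\partial)=0$ for all $x$.
\end{Lemma}

\begin{proof}
The signed measures form a countable union of compact metrizable balls. For open $U$ and $t\in\R$, the set $\{x:V_x(U)>t\}$ is therefore analytic, as the projection of the Borel set
$$
\{(x,z):\ z\in\Cc_U,\ z\preceq H_x-\delta_x,\ z(u)>t\}.
$$
Writing $F=E\setminus U$ as a decreasing intersection of open sets, we see that the sets $\{x:V_x(F)\ge t\}$ are analytic too. As $V_x(U)+V_x(F)=Hu(x)-u(x)$ is Borel, so that
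$$
\{x:V_x(U)\le t\}=\bigcap_{q\in\mathbb Q}\Big(\{Hu-u-t\le q\}\cup\{x:V_x(F)\ge q\}\Big)
$$
is analytic, Souslin's theorem shows that $x\mapsto V_x(U)$ is Borel. Hence $V$ is a kernel.

Given $\mu$, $U$ and $\varepsilon>0$, select measurably $z_x\in\Cc_U$ with $z_x\preceq H_x-\delta_x$ and $z_x(u)\ge V_x(U)-\varepsilon$, for $\mu$-a.e.\ $x$. The integrals $\int\1_{\{\|z_x\|\le n\}}z_x\,\mu(dx)$ belong to $\Cc_U$ and lie below $\mu H-\mu$. Letting $n\to\infty$ and $\varepsilon\to0$ gives $\mu V(U)\le m_{\mu H-\mu}(U)$. The two measures have the same total mass, so by outer regularity $\mu V=m_{\mu H-\mu}$. For $\mu\preceq\nu$ we have $\mu H-\mu=(\nu-\mu)+(\nu H-\nu)$, and \eqref{eq:V} follows by additivity.

If $g$ vanishes outside $F$, then $Vg(x)-H^FVg(x)=m_{H^F_x-\delta_x}(g)=0$ by Lemma \ref{lem:occ}. It is clear that $V_x=0$ on $\partial$, so $HV=0$. For closed $F\subset\partial$ we have $H^F=H$, whence $V\1_F=HV\1_F=0$. Inner regularity gives $V_x(\partial)=0$.
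\end{proof}

Next we turn $V$ into a semigroup. We use Hunt's lemma \cite[Chapter X]{Me66} in the following form. Let $V$ be a bounded kernel such that, for bounded Borel $g$ and constants $c\ge0$, the inequality $Vg\le c$ holds everywhere as soon as it holds on $\{g>0\}$. Then for each $\lambda>0$ there is a kernel $V^\lambda$ with $\lambda V^\lambda1\le1$ and $(I+\lambda V)^{-1}=I-\lambda V^\lambda$ on bounded Borel functions.

\begin{Lemma}\label{lem:semigroup}
There are a semigroup of dilations $(P_t)_{t\ge0}$ and a space $\Hc\supset C(E)$ of bounded Borel functions, on which it acts as a strongly continuous semigroup, such that:
\begin{enumerate}
\item[(a)] $P_tu\le u+t$, and $\int_0^\infty P_tg\,dt=Vg$ for bounded Borel $g\ge0$ vanishing on $\partial$;
\item[(b)] if $\rho\preceq\rho_n$ and $\rho_n(u)\to\rho(u)$, then $\rho_n(w)\to\rho(w)$ for all $w\in\Hc$.
\end{enumerate}
\end{Lemma}

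\begin{proof}
Call a bounded Borel function $s$ superharmonic if $\eta(s)\le s(x)$ for all $x$ and $\eta\in J_x$. Examples are $-f$ for $f\in S$, all functions $Hg$, and by \eqref{eq:V} the functions $Vg$ with $g\ge0$.

\smallskip
\emph{Step 1: the maximum principle.} Let $s\ge0$ be superharmonic, and assume $Vg\le s$ on $\{g>0\}$. Put $s':=s+Vg^-$. For closed $F\subset\{g>0\}$ we have $V(g\1_F)\le s'$ on $F\cup\partial$. By Lemma \ref{lem:V},
$$
V(g\1_F)=H^FV(g\1_F)\le H^Fs'\le s'\quad\mbox{on }E.
$$
Inner regularity gives $Vg^+\le s'$, that is $Vg\le s$ on $E$.

In particular Hunt's lemma applies. Taking $g=\lambda(s-\lambda V^\lambda s)$, for which $Vg=\lambda V^\lambda s$, we also obtain $\lambda V^\lambda s\le s$ for every superharmonic $s\ge0$.

\smallskip
\emph{Step 2: the resolvent.} Define
$$
G^\lambda:=V^\lambda+\lambda^{-1}(I-\lambda V^\lambda)H.
$$
By Step 1 this is a positive kernel, and $\lambda G^\lambda1=1$. The function $w=G^\lambda g$ is the unique bounded solution of $w=\lambda^{-1}Hg+V(g-\lambda w)$. Since $HV=0$ and $H^2=H$, this equation is equivalent to
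\begin{equation}\label{eq:res}
w=Hw+V(g-\lambda w),\qquad H(g-\lambda w)=0.
\end{equation}
These conditions involve only $w$ and $g-\lambda w$. Hence $w=G^{\lambda'}(g+(\lambda'-\lambda)w)$, which is the resolvent equation.

For $f\in S$, the function $Hf-f$ is non-negative and superharmonic. So
$$
\lambda G^\lambda f=Hf-\lambda V^\lambda(Hf-f)\ge f,
$$
and $\lambda G^\lambda$ is a dilation. For $f=u$ the same identity gives $\lambda G^\lambda u-u=V^\lambda1\le1/\lambda$. Thus, if $x_n\to x$ and $\lambda_n\to\infty$, every limit point $\eta$ of $\lambda_nG^{\lambda_n}_{x_n}$ lies in $J_x$ and has $\eta(u)=u(x)$, so $\eta=\delta_x$. Consequently $\lambda G^\lambda f\to f$ uniformly, for all $f\in C(E)$.

\smallskip
\emph{Step 3: the semigroup.} Let $\Hc$ be the uniform closure of the common range of the $G^\lambda$. By Step 2 it contains $C(E)$. If $w=G^\lambda g$ and $\rho\preceq\rho'$, then \eqref{eq:res} and \eqref{eq:V} give
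\begin{equation}\label{eq:lip}
|\rho'(w)-\rho(w)|\le\|g-\lambda w\|\,\big(\rho'(u)-\rho(u)\big).
\end{equation}
This implies (b).

By the Hille-Yosida theorem, $(G^\lambda)$ is the resolvent of a strongly continuous semigroup on $\Hc$, given by the uniform limits
$$
T_tw=\lim_{\lambda\to\infty}e^{-\lambda t}\sum_{k\ge0}\frac{(\lambda t)^k}{k!}(\lambda G^\lambda)^kw.
$$
The approximating operators are dilations which increase $u$ by at most $t$. So $T_t$ is positive, and on $C(E)$ it is given by a dilation $P_t$ with $P_tu\le u+t$. The identity $G^\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt$ holds on $C(E)$, and hence for the kernels.

The measures $P_t(x,\cdot)$ increase with $t$, because $T_{t+h}f-T_tf=T_t(T_hf-f)\ge0$ for $f\in S$. By \eqref{eq:lip}, $t\mapsto P_tw(x)$ is therefore continuous for $w$ in the range of $G^\lambda$. It has the same Laplace transform as $t\mapsto T_tw(x)$. So $P_t=T_t$ on $\Hc$, and the kernels $P_t$ form a semigroup.

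Finally, if $g$ vanishes on $\partial$, then $Hg=0$ and $G^\lambda g=V^\lambda g\to Vg$ as $\lambda\to0$. This completes (a).
\end{proof}

By a \emph{Hunt process} on $E$ we mean a normal strong Markov process $(Z,\P_x)$ with Borel transition function and infinite lifetime, which is c\`adl\`ag and quasi-left-continuous.

\begin{Proposition}\label{prop:hunt}
The semigroup $(P_t)$ is that of a Hunt process $Z$. The entry time $\zeta$ of $\partial$ satisfies $\E_x[\zeta]=Hu(x)-u(x)$, and $Z_t=Z_\zeta\in\partial$ for $t\ge\zeta$. The process killed at $\zeta$ has potential kernel $V$.
\end{Proposition}

\begin{proof}
Take a Markov process with semigroup $(P_t)$ started at $x$. The $f_n(Z_t)$ are bounded submartingales with continuous expectations, so they have c\`adl\`ag modifications. Since $(f_n)$ embeds $E$ as a compact subset of $\R^{\mathbb N}$, so does $Z$. We work on the space of c\`adl\`ag paths with the usual filtration $(\Fc_t)$, and write $\Law(Z_T;\Lambda):=\P_x[Z_T\in\cdot\,,\Lambda]$.

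Let $T$ be a bounded stopping time, $\Lambda\in\Fc_T$, and let $T_n\downarrow T$ be the strictly larger dyadic approximations. By optional sampling, $\rho:=\Law(Z_T;\Lambda)\preceq\rho_n:=\Law(Z_{T_n};\Lambda)$, and $\rho_n(u)\to\rho(u)$. For $f\in C(E)$ we have $P_tf\in\Hc$, so Lemma \ref{lem:semigroup}\,(b) yields
$$
\E_x[f(Z_{T+t})\1_\Lambda]=\lim_n\E_x[f(Z_{T_n+t})\1_\Lambda]=\lim_n\rho_n(P_tf)=\rho(P_tf).
$$
This is the strong Markov property.

Now let $T_n\uparrow T$ with $T$ bounded, and $Z':=\lim_nZ_{T_n}$. For $\Lambda\in\Fc_{T_k}$ we have $\Law(Z';\Lambda)\preceq\Law(Z_T;\Lambda)$. As $u(Z_t)-t$ is a supermartingale, both measures give the same integral to $u$, so they are equal. Since $Z'$ is $\bigvee_k\Fc_{T_k}$-measurable, we conclude that $Z_T=Z'$ a.s.

The points of $\partial$ are absorbing. By Lemma \ref{lem:semigroup}\,(a), the expected time spent outside $\partial$ is $V1(x)<\infty$. So $\zeta:=\inf\{q\in\mathbb Q_+:Z_q\in\partial\}$ is finite, and by right-continuity $Z_t=Z_\zeta\in\partial$ for $t\ge\zeta$. The section theorem and the strong Markov property exclude visits to $\partial$ before $\zeta$. The remaining claims follow from Lemma \ref{lem:semigroup}\,(a).
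\end{proof}

Stopping times may be randomized by an independent uniform variable. We recall Rost's theorem \cite{Ro71}, see also \cite[Section 5]{Ge90}. Consider a transient Borel right process with lifetime $\zeta$ and potential kernel $V$. If $\mu V$ is $\sigma$-finite and $\nu V\le\mu V$, then $\nu=\P_\mu[Z_\tau\in\cdot\,,\tau<\zeta]$ for some randomized stopping time $\tau$.

We can now answer the question of the introduction.

\begin{Theorem}\label{thm:main}
The cone $S$ has the monotone transport property if and only if there is a Hunt process $Z$ on $E$ such that, for all $x\in E$,
\begin{equation}\label{eq:main}
J_x=\big\{\Law_{\P_x}(Z_\tau):\ \tau\mbox{ a finite randomized stopping time}\big\}.
\end{equation}
In this case $Z$ can be chosen as in Proposition \ref{prop:hunt}. Then every $\P\in\Mc(\bar\mu,\nu)$ is the law of $(\Theta,Z_0,Z_\tau)$, where $(\Theta,Z_0)\sim\bar\mu$ and $\tau\le\zeta$ is a randomized stopping time which may depend on $\Theta$.
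\end{Theorem}

\begin{proof}
Assume the monotone transport property, and let $Z$ be as in Proposition \ref{prop:hunt}. The inclusion $\supset$ in \eqref{eq:main} is optional sampling.

Let $\P$ be an admissible plan, and let $K_{\theta,x}\in J_x$ be the law of $Y$ given $(\Theta,X)=(\theta,x)$. By \eqref{eq:V}, $K_{\theta,x}V\le V_x$. We may therefore apply Rost's theorem to the process $(\Theta,Z_0,Z_t)$ killed at $\zeta$, whose first two coordinates are constant. It gives $\tau\le\zeta$ such that the conditional law $K'_{\theta,x}$ of $Z_\tau$ agrees with $K_{\theta,x}$ outside $\partial$, for $\bar\mu$-a.e.\ $(\theta,x)$. Both measures belong to $J_x$, so $(K'_{\theta,x}-K_{\theta,x})H=0$. Since $H$ acts as the identity on signed measures carried by $\partial$, they are equal. This proves the last assertion. For $\bar\mu=\delta_{(0,x)}$ it gives the inclusion $\subset$.

Conversely, assume \eqref{eq:main}. Deterministic times show that $f(Z)$ is a submartingale for $f\in S$. Let $\eta_1,\eta_2\in J_x$ have no mass at $x$, and let $\tau_1,\tau_2$ embed them. By optional sampling, the law $\eta$ of $Z_{\tau_1\wedge\tau_2}$ satisfies $\delta_x\preceq\eta\preceq\eta_1,\eta_2$. Moreover $\eta\le\eta_1+\eta_2$, so $\eta\ne\delta_x$. Hence $S$ is directed, and Theorem \ref{thm:order} applies.
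\end{proof}

The process need not be Feller. For $E=\{0,2\}\cup\{1/n:n\ge1\}$ and $S=\{f\in C(E):f(0)\le f(2)\}$, it jumps from $0$ to $2$ while all other points are absorbing.

\begin{Remark}
The barriers of \cite{BeHeTo17} keep their meaning. First, $H^F_x$ is the law of $Z$ at the entry time $D$ of $F\cup\partial$. Indeed, any stopping time which embeds $H^F_x$ is at least $D$, and $H^F_x$ is minimal.

Now let $R\subset[0,1]\times E$ be a Borel set with closed sections $F_\theta$ which decrease in $\theta$. Put $\tau:=\zeta\wedge\inf\{t:(\Theta,Z_t)\in R\}$. Then the law $\P$ of $(\Theta,Z_0,Z_\tau)$ is a monotone plan between its marginals. In the notation of the proof of Theorem \ref{thm:order}, we have $\mu_\theta\preceq\sigma_\theta\preceq\nu^\P_\theta\preceq\mu_\theta H^{F_\theta}$. So $\xi:=\nu^\P_\theta-\sigma_\theta$ lies in $\Cc_{E\setminus F_\theta}$. On the other hand, $\xi^-\le\nu-\nu^\P_\theta$ is carried by $F_\theta\cup\partial$. By \eqref{eq:source}, $\nu^\P_\theta=\sigma_\theta$ for all $\theta$.
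\end{Remark}

\section{Invariant constraints on $\R^d$}

We finish by determining the constraints which, like the martingale constraint, depend neither on the origin nor on the unit of length.

\begin{Definition}
A convex cone $S\subset C(\R^d)$ is homogeneous if it contains the constants, separates points, and is stable under maxima, locally uniform limits, and the maps $f\mapsto f(x+r\,\cdot)$ for $x\in\R^d$, $r>0$. It has the monotone transport property if, for every closed ball $E$, the closure of $S|_E$ in $C(E)$ has it.
\end{Definition}

In this section all measures which are compared by $\preceq$, and in particular all moves, have compact support. The Hahn-Banach theorem and Theorem \ref{thm:strassen} show that for continuous $f$,
\begin{equation}\label{eq:dual}
f\in S\quad\Longleftrightarrow\quad\eta(f)\ge f(x)\ \mbox{ for all }x\in\R^d,\ \eta\in J_x.
\end{equation}
A homogeneous cone is stable under mollification, so its smooth elements are dense in it.

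We consider two families. For a positive semidefinite matrix $A$, let
$$
S_A:=\{f\in C(\R^d):\ \tr(AD^2f)\ge0\mbox{ in the sense of distributions}\}.
$$
For $\alpha\in(1,2]$, let $S^\alpha\subset C(\R)$ be the closed convex cone generated by the constants and the functions
$$
W_z(t):=(t-z)_+^{\alpha-1},\qquad z\in\R.
$$
Let $S^1$ be the cone of continuous non-decreasing functions. Up to reflection, $S^\alpha$ defines Fishburn's stochastic dominance of order $\alpha$ \cite{Fi76}. The case $\alpha=1$ is the constraint $Y\ge X$, and $\alpha=2$ is the submartingale constraint. For a unit vector $e\in\R^d$ we set
$$
S^{\alpha,e}:=\{f\in C(\R^d):\ t\mapsto f(x+te)\mbox{ belongs to }S^\alpha\mbox{ for all }x\}.
$$

\begin{Lemma}\label{lem:examples}
The cones $S_A$ and $S^{\alpha,e}$, $\alpha\in[1,2]$, are homogeneous and have the monotone transport property.
\end{Lemma}

\begin{proof}
In each case we embed the moves in a process. As in the proof of Theorem \ref{thm:main}, the minimum of two stopping times then shows directedness. The resulting law is at most $\eta_1+\eta_2$, so it stays in the given ball.

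For $A=0$ there are no non-trivial moves. Otherwise, in suitable coordinates $S_A$ consists of the continuous functions which are subharmonic in the first $k\ge1$ variables. This cone is homogeneous. Its moves preserve the remaining variables, so we may take $k=d$. Suppose that $x$ and the supports of the moves lie in the open ball $B_r$, and let $G$ be the Green kernel of $B_{2r}$. For continuous $g\ge0$ with compact support and $M$ large, the function $\max(-Gg,M(|y|^2-r^2))$ extends to an element of $S_A$ and equals $-Gg$ at $x$ and on these supports. So each of the moves satisfies $\eta G\le\delta_xG$. By Rost's theorem it is embedded in Brownian motion before the exit from $B_{2r}$.

The moves of $S^{\alpha,e}$ are the moves of $S^\alpha$ along the lines $x+\R e$, so we may take $d=1$. For $\alpha=1$ they are embedded in the uniform motion to the right. For $\alpha>1$, let $L$ be the L\'evy process without positive jumps with $\E[e^{\lambda(L_t-L_0)}]=e^{t\lambda^\alpha}$. When killed on reaching $b$, it has the potential density
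$$
\big(W_z(b)-W_z(x)\big)/\Gamma(\alpha),\qquad x,z<b,
$$
see \cite[Corollary 8.8]{Ky14}. For probability measures with compact support in $(-\infty,b)$, the relation $\mu\preceq\nu$ therefore says that the potential of $\nu$ is at most that of $\mu$. By Rost's theorem, this holds if and only if $\nu$ is obtained from $\mu$ by stopping $L$ before it reaches $b$. Conditioning on $L_0$ shows that in this case $\mu(f\vee g)\le\nu(f\vee g)$ for $f,g\in S^\alpha$. By the Hahn-Banach theorem, $S^\alpha$ is stable under maxima, and so it is homogeneous.
\end{proof}

\begin{Theorem}\label{thm:list}
A homogeneous cone $S\subset C(\R^d)$ has the monotone transport property if and only if $S=S_A$ for some positive semidefinite $A$, or $S=S^{\alpha,e}$ for some $\alpha\in[1,2]$ and some unit vector $e$.
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:examples}, only necessity remains. Let $\Dc$ be the convex cone of barycentres of moves from $0$. For smooth $f\in S$ and $\eta\in J_0$ we have
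\begin{equation}\label{eq:taylor}
\int f(x+ry)\,\eta(dy)\ge f(x)\quad\mbox{for all }x\in\R^d,\ r>0.
\end{equation}
Letting $r\to0$, we see that the functions of $S$ are non-decreasing in the directions of $\Dc$. Hence $\Dc=\{b:\delta_0\preceq\delta_b\}$. This cone is closed, and it contains no line because $S$ separates points. By \eqref{eq:dual}, every linear function which is non-negative on $\Dc$ belongs to $S$.

\medskip
\emph{Step 1: the case $\Dc=\{0\}$.} Here $S$ contains the affine functions, and hence all convex functions. Let $\Ac$ be the closure of $\{\Cov(\eta):\eta\in J_0\}$. It is a convex cone of positive semidefinite matrices. If $\Ac=\{0\}$, then $S=S_0$ by \eqref{eq:dual}, so assume otherwise. The second order term in \eqref{eq:taylor} gives $S\subset S_A$ for every $A\in\Ac$. Consequently, for $A\in\Ac\setminus\{0\}$, the exit laws from bounded open sets of Brownian motion with covariance $A$ are moves.

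Suppose that $A_1,A_2$ span different extreme rays of $\Ac$. Let $\eta_i\in J_0$ be the corresponding exit laws from the unit ball, so that $\Cov(\eta_i)$ is a positive multiple of $A_i$. If $\delta_0\preceq\eta\preceq\eta_i=\eta K^i$, then
$$
\Cov(\eta_i)=\Cov(\eta)+\int\Cov(K^i_y)\,\eta(dy),
$$
with both terms in $\Ac$. So $\Cov(\eta)$ lies on both rays, and $\eta=\delta_0$. This contradicts directedness. Hence $\Ac=\R_+A$ for a single matrix $A$.

It remains to show $S_A\subset S$. Fix a closed ball $E$ and let $Z$ be the process of Theorem \ref{thm:main} on $E$. It is a martingale, and the boundary points of $E$ are traps.

We claim that $Z$ is continuous. For an interior point $x$ and $\varepsilon>0$, let $O$ be the intersection of the open ball $B(x,\varepsilon)$ with the interior of $E$. The Brownian exit law from $O$ is a move, so under $\P_x$ it is the law of some $Z_\tau$. Since $Z$ is a martingale and $\bar O$ is convex, $Z$ stays in $\bar O$ up to and including time $\tau$. Also $\tau$ is at least the exit time $T$ of $Z$ from $O$. Thus $|Z_t-x|\le\varepsilon$ for all $t\le T$. Restart at $T$ and iterate. Each step ends at a trap or at distance $\varepsilon$ from its starting point, so by the c\`adl\`ag property the steps do not accumulate. All jumps of $Z$ therefore have size at most $2\varepsilon$, which proves the claim.

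If $M$ is symmetric and $\tr(AM)=0$, then $y\mapsto\pm y^\top My$ belong to $S$ by \eqref{eq:dual}. So $Z^\top MZ$ is a martingale and $\tr(M\langle Z\rangle)=0$. It follows that $\langle Z\rangle_t=a_tA$ for an increasing process $a$. By It\^o's formula, $f(Z)$ is a submartingale for every smooth $f\in S_A$. As $E$ is arbitrary, \eqref{eq:main} and \eqref{eq:dual} give $f\in S$. Hence $S=S_A$.

\medskip
\emph{Step 2: if $\Dc\ne\{0\}$, all moves are parallel to one line.} Let $E$ be the ball of radius $R$ around $0$. Suppose that a unit vector $e\in\Dc$ satisfies $e\cdot b\ge0$ for all $b\in\Dc$. Then $y\mapsto e\cdot y$ lies in $S$, so $Re$ is a trap in $E$, and $H_0=\delta_{Re}$. There is thus at most one such vector.

Let $e_0\neq0$ be the point of least norm in the convex hull of the unit vectors of $\Dc$. Then $e_0\cdot b\ge|e_0|^2|b|$ on $\Dc$. For each $b\in\Dc$ and small $t\ge0$, the normalization of $e_0+tb$ is therefore such a vector. Hence $\Dc=\R_+e$ is a ray.

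Every $\eta\in J_0$ carried by $E$ satisfies $\eta\preceq H_0=\delta_{Re}$. By Theorem \ref{thm:strassen} it is carried by $Re-\Dc\subset\R e$. In view of \eqref{eq:dual}, it suffices to identify the cone of restrictions to this line. So we may assume that $d=1$ and $e=1$. Then $S$ consists of non-decreasing functions and contains the identity. On an interval $[a,b]$ the only trap is $b$.

\medskip
\emph{Step 3: the exponent.} For $x\in[0,1]$ let
$$
w(x):=\min\{p:\ \delta_x\preceq(1-p)\delta_0+p\delta_1\}.
$$
This function is non-decreasing, with $x\le w(x)\le1$. It is the analogue of the casino function of Dubins and Savage \cite{DuSa65}, and we show that their casino inequality becomes an equality.

On $E=[0,1]$ we have $w(x)=H^{\{0\}}_x(\{1\})$. Let $x,y\in(0,1)$ and $F=\{0,y\}$. Since $H^F_{xy}\preceq\delta_y$ and $(\cdot-y)_+\in S$, the measure $H^F_{xy}$ is carried by $F$. By scaling, its mass at $y$ is $w(x)$. The identity $H^FH^{\{0\}}=H^{\{0\}}$ now gives $w(xy)=w(x)w(y)$. Hence $w(x)=x^{\alpha-1}$ on $(0,1]$, for some $\alpha\in[1,2]$.

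Define $W_z$ with this $\alpha$, where $W_z:=\1_{(z,\infty)}$ if $\alpha=1$. For $y\le b$ and $z<b$, invariance shows that the least move from $y$ carried by $\{z,b\}$ has mass $W_z(y)/W_z(b)$ at $b$. Let $\eta\in J_x$, take $b$ large, and follow $\eta$ by these moves. We obtain a move from $x$ carried by $\{z,b\}$, with mass $\eta(W_z)/W_z(b)$ at $b$. Therefore
$$
\eta(W_z)\ge W_z(x).
$$
If $\alpha=1$, this says that all moves go to the right, so $S=S^1$ by \eqref{eq:dual}. If $\alpha>1$, it says that $S^\alpha\subset S$.

\medskip
\emph{Step 4: $S\subset S^\alpha$ for $\alpha>1$.} Let $f\in S$ and $a=z_0<\dots<z_n=b$. Solving a triangular system, we find a function
$$
g=f(a)+\sum_{k=0}^{n-1}c_kW_{z_k}
$$
which agrees with $f$ on this grid. We have $c_0\ge0$ as $f$ is non-decreasing.

For $1\le k<n$, let $F$ be the grid without $z_k$ and put $\eta:=H^F_{z_k}$ on $E=[a,b]$. For each $j\ne k$, $j<n$, there is a move $\rho$ from $z_k$ which is carried by $F$ and has $\rho(W_{z_j})=W_{z_j}(z_k)$. One can take $\rho=\delta_{z_j}$ if $j>k$, and the least move carried by $\{z_j,b\}$ if $j<k$. Since $\delta_{z_k}\preceq\eta\preceq\rho$, also $\eta(W_{z_j})=W_{z_j}(z_k)$. Hence
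$$
0\le\eta(f)-f(z_k)=\eta(g)-g(z_k)=c_k\,\eta(W_{z_k}).
$$
The barycentre of $\eta$ is at least $z_k$ and $\eta(\{z_k\})=0$, so $\eta(W_{z_k})>0$. Thus $c_k\ge0$, and $g\in S^\alpha$.

Both $f$ and $g$ are non-decreasing, so $g\to f$ uniformly on $[a,b]$ as the mesh tends to zero. As the interval is arbitrary, $f\in S^\alpha$.
\end{proof}

\begin{Remark}
On the line, the non-trivial constraints in Theorem \ref{thm:list} are the martingale constraint and, up to reflection, the constraints
$$
\E\big[(Y-z)_+^{\alpha-1}\,\big|\,\Theta,X\big]\ge(X-z)_+^{\alpha-1}\quad\mbox{for all }z\in\R,\qquad1\le\alpha\le2,
$$
where $t_+^0$ means $\1_{\{t>0\}}$. In higher dimension the theorem excludes at once the convex and the separately convex functions on $\R^d$, $d\ge2$, the plurisubharmonic functions on $\mathbb C^n$, $n\ge2$, and the quasiconvex functions of matrices with more than one entry. Each of these cones contains the affine functions and has two moves whose covariances are not proportional.
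\end{Remark}

\begin{thebibliography}{99}

\bibitem{BeHeTo17} M.~Beiglb\"ock, P.~Henry-Labord\`ere, N.~Touzi. Monotone martingale transport plans and Skorokhod embedding. \emph{Stochastic Process. Appl.} 127 (2017). arXiv:1701.06779.

\bibitem{BeJu16} M.~Beiglb\"ock, N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44 (2016).

\bibitem{BeJu21} M.~Beiglb\"ock, N.~Juillet. Shadow couplings. \emph{Trans. Amer. Math. Soc.} 374 (2021).

\bibitem{BlHa86} J.~Bliedtner, W.~Hansen. \emph{Potential Theory: An Analytic and Probabilistic Approach to Balayage}. Springer, 1986.

\bibitem{BoBuCo75} N.~Boboc, Gh.~Bucur, A.~Cornea. $H$-cones and potential theory. \emph{Ann. Inst. Fourier} 25 (1975).

\bibitem{Br91} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44 (1991).

\bibitem{BrHu21} M.~Br\"uckerhoff, M.~Huesmann. Shadows and barriers. arXiv:2103.03620.

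\bibitem{DuSa65} L.~E.~Dubins, L.~J.~Savage. \emph{How to Gamble If You Must}. McGraw-Hill, 1965.

\bibitem{Fi76} P.~C.~Fishburn. Continua of stochastic dominance relations for bounded probability distributions. \emph{J. Math. Econom.} 3 (1976).

\bibitem{Ge90} R.~K.~Getoor. \emph{Excessive Measures}. Birkh\"auser, 1990.

\bibitem{GhKiPa21} N.~Ghoussoub, Y.-H.~Kim, A.~Z.~Palmer. A solution to the Monge transport problem for Brownian martingales. \emph{Ann. Probab.} 49 (2021).

\bibitem{HeTo16} P.~Henry-Labord\`ere, N.~Touzi. An explicit martingale version of the one-dimensional Brenier theorem. \emph{Finance Stoch.} 20 (2016).

\bibitem{Ke95} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KeRo00} R.~P.~Kertz, U.~R\"osler. Complete lattices of probability measures with applications to martingale theory. \emph{IMS Lecture Notes Monogr. Ser.} 35 (2000).

\bibitem{Ky14} A.~E.~Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}. Second edition, Springer, 2014.

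\bibitem{Lo70} R.~M.~Loynes. Stopping times on Brownian motion: some properties of Root's construction. \emph{Z. Wahrsch. Verw. Gebiete} 16 (1970).

\bibitem{Me66} P.-A.~Meyer. \emph{Probability and Potentials}. Blaisdell, 1966.

\bibitem{MoSi67} G.~Mokobodzki, D.~Sibony. Principe du minimum et maximalit\'e en th\'eorie du potentiel. \emph{Ann. Inst. Fourier} 17 (1967).

\bibitem{MuSc06} A.~M\"uller, M.~Scarsini. Stochastic order relations and lattices of probability measures. \emph{SIAM J. Optim.} 16 (2006).

\bibitem{NuSt18} M.~Nutz, F.~Stebegg. Canonical supermartingale couplings. \emph{Ann. Probab.} 46 (2018).

\bibitem{NuWa22} M.~Nutz, R.~Wang. The directional optimal transport. \emph{Ann. Appl. Probab.} 32 (2022).

\bibitem{Ro71} H.~Rost. The stopping distributions of a Markov process. \emph{Invent. Math.} 14 (1971).

\bibitem{Sh71} C.~T.~Shih. Construction of Markov processes from hitting distributions. \emph{Z. Wahrsch. Verw. Gebiete} 18 (1971).

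\bibitem{St65} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36 (1965).

\bibitem{YaYa26} F.~Yang, K.~H.~Yang. Stochastic optimization and coupling. arXiv:2603.11448.

\end{thebibliography}

\end{document}
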